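# Blockwise p-Tampering in Both Directions: A Sharp Harmonic-Mean Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahloujifar and Mahmoody [12] showed that an efficient online attacker who controls each block of a random process with probability $p$ can raise the mean of any function $f$ with values in $[-1,1]$ by $\Omega(p\cdot\mathrm{Var}[f])$. They asked how much more is possible when the attacker may choose the direction, and how much is possible when it must pick among $k$ honest samples of each block.

We strengthen their theorem to a sharp inequality between the two directions. We give efficient attacks that raise the mean by $u$ and lower it by $d$, where, up to an arbitrarily small additive error,
$$\frac{2ud}{u+d}\ \ge\ p\cdot\mathbb E|f-\mathbb E f|\ \ge\ p\cdot \mathrm{Var}[f].$$
The constant 1 is optimal. In particular, the optimal bias of a deterministic one-bit extractor under blockwise $p$-tampering is exactly $p$, whereas in a prescribed direction only $2^p-1$ can be guaranteed for balanced functions. For attackers restricted to $k$ samples we prove the bound $(1-1/k)\,p\,\mathrm{Var}[f]$, even when the tamperable positions are arbitrarily correlated. This constant is optimal for every $k$ and $p$.

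## 1 Introduction

We study how far an attacker can move the expected output of a randomized computation by tampering with part of its randomness. In the $p$-tampering model of Austrin et al. [1], random bits arrive one at a time, and each is handed to the attacker with independent probability $p$. Mahloujifar and Mahmoody [12] replaced the bits by arbitrary blocks $\overline X=(X_1,\dots,X_n)$. Their main theorem gives an efficient attack that raises the mean of any $f$ with values in $[-1,1]$ by $\Omega(p\cdot\mathrm{Var}[f])$. From it they derived attacks on cryptographic primitives, extractors and learners.

**Attacks in a prescribed direction.** Mahloujifar, Diochnos and Mahmoody [11] improved the bias to $\frac{p}{2-p(1-\mu)}\mathrm{Var}[f]$, where $\mu=\mathbb E f$. Mahloujifar, Mahmoody and Mohammed [13] allowed the tamperable positions to be correlated. They raised the mean of a $[0,1]$-valued function $h$ to $\mathbb E[h^{1+p}]/\mathbb E[h]^p$. For a balanced $f$ with values $\pm1$ this is a bias of $2^p-1$, about $0.69p$ for small $p$, and a conjunction of many blocks shows that no more can be guaranteed. Blocks therefore resist tampering better than uniform bits, for which bias $p$ is always achievable [1].

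**Attacks in both directions.** A conjunction is hard to push up but easy to push down. Could some other function be hard to push in both directions? This is one of the open questions of [12, Sect. 6], and it is the relevant one for extractors, which fail when biased either way. Another question posed there concerns *$k$-sampling* attacks, which must fill a tampered position with one of $k$ honest samples.

### 1.1 Our Results

Let $u$ be the amount by which one attack raises the mean of $f$, and $d$ the amount by which a second attack lowers it. We bound their harmonic mean $H(u,d)=2ud/(u+d)$. Write $\mathrm{MAD}[f]=\mathbb E|f-\mu|$, which is at least $\mathrm{Var}[f]$.

**Theorem 1 (Informal).** *For every efficiently online-samplable $\overline X$ and every efficient $f$ with values in $[-1,1]$, there are two efficient blockwise $p$-tampering attacks with $H(u,d)\ge p\cdot\mathrm{MAD}[f]-\varepsilon$.*

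The formal statement is Theorem 3. It holds in the model of [12]: the attacks are stateless, stay in the support, and tolerate unknown tampering probabilities above $p$. Since $H(u,d)\le 2u$, it gives $u\ge\frac p2\mathrm{MAD}[f]-\varepsilon$, which implies the bias bound of [12, Theorem 4] up to $\varepsilon$. Since $H(u,d)\le (u+d)/2$, one of the two directions has twice this bias.

**Theorem 2 (Informal).** *Suppose each block is tamperable with probability at least $p$, with arbitrary correlations between positions. For every $k\ge2$ there are two efficient $k$-sampling attacks with $H(u,d)\ge(1-1/k)\,p\,\mathrm{Var}[f]-\varepsilon$.*

The formal statement is Theorem 4. These attacks remember two numbers between invocations.

**Comparison with earlier bounds.** The table lists lower bounds on $H(u,d)$ for functions into $[-1,1]$, omitting additive errors. The earlier entries come from applying the stated variance bounds to $f$ and to $-f$.

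| Setting | Earlier work | This work |
|---|---|---|
| Independent positions | $\frac{p}{2-p}\mathrm{Var}$ [11] | $p\cdot\mathrm{MAD}\ge p\cdot\mathrm{Var}$ |
| Independent positions, two samples | $\frac{p}{3+4p}\mathrm{Var}$ [12]; $\frac p{2+p}\mathrm{Var}$ [11] | $\frac p2\mathrm{Var}$ |
| Correlated positions | $\frac p4\mathrm{Var}$ [13] | $(1-\frac1k)\,p\,\mathrm{Var}$ with $k$ samples |
| Balanced Boolean $f$, independent or correlated | $2^p-1$ [13] | $p$ |

According to [11], the full version of [12] corrects its constant to one that equals $p/(6+10p)$ on this scale.

The constants in both theorems are optimal, even for unbounded attackers. Moreover, neither theorem follows from a one-directional bound in terms of $p$ and the distribution of $f$, however sharp that bound is (Proposition 1). The attacks of Theorem 1 can also be made to match the guarantees of [11, 13] in each direction separately (Remark 1).

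The improvement has a cost. The attack of [12, Theorem 4] calls $f$ once per tampered block and has no additive error. Ours make polynomially many calls, as those of [11, 13] do. The attack of Theorem 1 is also given $p$, and our two-sample attack inspects both samples before choosing.

**Applications.** Section 4 determines the optimal bias of deterministic extractors under blockwise tampering. It also asymptotically doubles the variance guarantee of the multi-party poisoning attack of [13].

### 1.2 Ideas Behind Our Attacks

Both proofs start from the identity
$$H(u,d)=\min_{\theta\in[0,1]}\ 2\theta^2u+2(1-\theta)^2d .$$
For each $\theta$ we design the two attacks together and control only this weighted sum.

**Paired sources.** The half-space sources of [14, 8], and their real-valued versions in [12, 11], have densities that are affine functions of the output. We require only that a weighted *difference* of two densities be affine. Each increment of the output martingale can then be shared between the two attacks, and we choose the shares so that neither exceeds its tampering capacity. To obtain one robust algorithm, we act greedily with respect to the best of the resulting value functions. Greedy attacks appear in [1, 12], and this use of value functions is the policy-improvement principle of dynamic programming [10].

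**A potential for two attackers.** Suppose optimal attacks from the current prefix reach means $U$ and $L$, and the honest mean is $m$. As a function of $m$,
$$H(U-m,m-L)=\frac{2(U-m)(m-L)}{U-L}$$
is a parabola. Averaging it over the next block therefore produces a variance term, through the identity underlying the Bhatia–Davis inequality [6]. An efficient attacker has no way to compute $U$ and $L$ in general. We replace them by two dual weights, which the minimax theorem lets us update forward in time using honest conditional means alone.

### 1.3 Further Related Work

Tracking the largest and smallest attainable means by induction on a tree goes back to Santha and Vazirani [15], and is developed for generalized sources in [3, 2]. Bentov, Gabizon and Zuckerman [5] ruled out extraction against attackers who can only resample a block. The attack of [13] builds on the coin-tossing attacks of [4, 9]. Chattopadhyay et al. [7] prove a Poincaré inequality for the online influences of uniform bits. Theorem 4 is an inequality of a similar kind for arbitrary blocks and whole sets of tampered positions.

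## 2 Preliminaries

All distributions are finite. Fix a joint distribution $\overline X=(X_1,\dots,X_n)$ of total bit length at most $N$, where $N\ge n$. Fix also $f\colon\mathrm{Supp}(\overline X)\to[-1,1]$ with mean $\mu$. Moments of $f$ refer to $\overline X$ unless stated otherwise. Note that $\mathrm{Var}[f]=\mathbb E[f(f-\mu)]\le\mathrm{MAD}[f]$, with equality when $f$ takes values $\pm1$.

A prefix $x_{\le i}$ is *valid* if it has positive probability. An *online sampler* takes a valid $x_{<i}$ and samples from $(X_i\mid x_{<i})$. Our algorithms have oracle access to such a sampler and to $f$. Following [12], put
$$\hat f[x_{\le i}]=\mathbb E[f\mid x_{\le i}],\qquad \mathcal Q[x_{<i}]=\operatorname*{Var}_{y\leftarrow(X_i\mid x_{<i})}\hat f[x_{<i},y].$$
Martingale increments are orthogonal, so
$$\sum_{i=1}^n\mathbb E\,\mathcal Q[X_{<i}]=\mathrm{Var}[f].\tag{1}$$
We write $\mathrm{clip}(t)=\min(1,\max(0,t))$.

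**Definition 1 (Harmonic mean).** For real $u,d$ and $\theta\in[0,1]$, let
$$W_\theta(u,d)=2\theta^2u+2(1-\theta)^2d,\qquad H(u,d)=\min_{\theta\in[0,1]}W_\theta(u,d).$$

If $u,d\ge0$ and $u+d>0$, the minimum is at $\theta=d/(u+d)$ and equals $2ud/(u+d)$. As a minimum of linear functions with coefficients in $[0,2]$, the function $H$ is jointly concave, and it is nondecreasing and 2-Lipschitz in each argument. When $|u|,|d|\le2$, the function $W_\theta(u,d)$ is 8-Lipschitz in $\theta$.

**Lemma 1 (Minimax theorem, see [16]).** *Let $K,K'$ be nonempty compact convex subsets of Euclidean spaces. Let $F\colon K\times K'\to\mathbb R$ be continuous, concave in its first argument and convex in its second. Then $\max_K\min_{K'}F=\min_{K'}\max_KF$.*

## 3 Two-Directional Tampering: Definitions and Main Results

**Definition 2 (Tampering under a probability tree [12]).** A *stateless tampering algorithm* is a randomized map that extends any valid prefix by one block to a valid prefix. A *$[p,1]$-probability tree* $\rho$ assigns a number in $[p,1]$ to every valid prefix. In the attacked process, the block after $x_{<i}$ comes from the algorithm with probability $\rho[x_{<i}]$, and from $(X_i\mid x_{<i})$ otherwise.

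**Definition 3 (Schedules).** A *schedule* draws a flag $s_i\in\{0,1\}$ before block $i$, with a probability that may depend arbitrarily on $x_{<i}$ and $s_{<i}$. The attacker supplies block $i$ if $s_i=1$. Otherwise the block is drawn from $(X_i\mid x_{<i})$.

In the *honest run*, flags are drawn in the same way but all blocks are honest. The *exposed variance* of the schedule is
$$R=\mathbb E\sum_{i=1}^n s_i\,\mathcal Q[X_{<i}],$$
computed in the honest run. The schedule is *$p$-covering* if, in that run, $\Pr[s_i=1\mid x_{<i}]\ge p$ for all valid $x_{<i}$.

By (1), a $p$-covering schedule has $R\ge p\,\mathrm{Var}[f]$. Every $[p,1]$-probability tree is a $p$-covering schedule. So is every random set of positions, independent of the blocks, that contains each position with probability $p$. The latter is the model of [13].

**Definition 4 ($k$-sampling attacks [12]).** At each tamperable position, a $k$-sampling attack receives $k$ independent samples of $(X_i\mid x_{<i})$ and must output one of them. It may call its oracles to decide which.

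For two attacked processes $\overline Y^+$ and $\overline Y^-$, we always write $u=\mathbb E f(\overline Y^+)-\mu$ and $d=\mu-\mathbb E f(\overline Y^-)$.

### 3.1 Main Results

**Theorem 3 (Robust stateless attacks).** *Let $p\in(0,1]$ and $\varepsilon\in(0,1)$. There is a stateless tampering algorithm $\mathsf{Tam}$, given $p$ and $\varepsilon$, with the following properties.*

1. **(Bias)** *Let $\overline Y^+$ and $\overline Y^-$ be generated by $\mathsf{Tam}^{f}$ and $\mathsf{Tam}^{-f}$ under any two $[p,1]$-probability trees. Then*
$$H(u,d)\ge p\cdot\mathrm{MAD}[f]-\varepsilon .$$
2. **(Efficiency)** *$\mathsf{Tam}$ runs in time $\mathrm{poly}(N/\varepsilon)$.*

**Theorem 4 ($k$-sampling attacks under any schedule).** *Let $k\ge2$ and $\varepsilon\in(0,1)$. For each rational $\theta\in[0,1]$ there are stateful $k$-sampling attacks $\mathsf{Up}_\theta$ and $\mathsf{Down}_\theta$, which do not depend on the schedule, with the following properties.*

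1. **(Bias)** *Under every schedule, $W_\theta(u,d)\ge(1-1/k)R-\varepsilon/2$.*
2. **(Harmonic mean)** *For every schedule there are multiples $\theta^+,\theta^-$ of $1/\lceil8/\varepsilon\rceil$ such that $\mathsf{Up}_{\theta^+}$ and $\mathsf{Down}_{\theta^-}$ achieve*
$$H(u,d)\ge(1-1/k)R-\varepsilon .$$
3. **(Efficiency)** *The running time is polynomial in $N$, $k$, $1/\varepsilon$ and the length of $\theta$.*

The two values in Part 2 amount to $O(\log(1/\varepsilon))$ bits of advice. No advice is needed to bound $u$ (take $\theta=1$) or $u+d$ (take $\theta=1/2$).

**Proposition 1 (Optimality).** *Suppose each block is tamperable with independent probability exactly $p$. The following hold even for unbounded attackers.*

1. *Let $n=1$, and let $f=\pm1$ with $\Pr[f=1]=\lambda\in(0,1)$. Then $H(u,d)\le W_\lambda(u,d)\le p\,\mathrm{Var}[f]=p\,\mathrm{MAD}[f]$.*
2. *For the same $f$, all $k$-sampling attacks satisfy $H(u,d)\le\frac{1-1/k}{1-\lambda}\,p\,\mathrm{Var}[f]$.*
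3. *There are balanced Boolean functions of $n$ independent blocks for which $u\le2^p-1+o(1)$ as $n\to\infty$.*

*Proof.* In Part 1 we have $u\le2p(1-\lambda)$ and $d\le2p\lambda$. Hence $W_\lambda(u,d)\le4p\lambda(1-\lambda)=p\,\mathrm{Var}[f]$.

In Part 2, some candidate has value 1 with probability at most $k\lambda$. So $u\le2p(k-1)\lambda$ and $d\le2p\lambda$, which gives $H(u,d)\le4p\lambda(1-1/k)$.

For Part 3, let the blocks be bits that equal 1 with probability $2^{-1/n}$, and let $f=1$ exactly when all of them do. Under any attack this event has probability at most $(p+(1-p)2^{-1/n})^n$, which tends to $2^{p-1}$. ∎

Part 1 shows that Theorem 3 is tight at every weight $\theta\in(0,1)$. Part 2, with $\lambda\to0$, shows that the factor $1-1/k$ cannot be increased. The limitation in Part 3 goes back to [12]. It shows that applying any one-directional bound to $f$ and $-f$ certifies at most $H\ge2^p-1$ for balanced functions. This is less than $p$ for all $0<p<1$.

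## 4 Applications

### 4.1 The Optimal Bias of Extractors

**Corollary 1.** *Let $f$ take values $\pm1$, with any mean. Some efficient $p$-tampering attack produces $\overline Y$ with $|\mathbb E f(\overline Y)|\ge p-\varepsilon$. Under any $p$-covering schedule, some efficient $k$-sampling attack achieves $|\mathbb E f(\overline Y)|\ge(1-1/k)p-\varepsilon$.*

*Proof.* Let $q=p$ in the first case and $q=(1-1/k)p$ in the second. If $|\mu|\ge q$, no tampering is needed.

Otherwise take attacks with $H(u,d)\ge q(1-\mu^2)-\varepsilon$, and put $z=\max(\mu+u,\,d-\mu)$. With $\theta=(1+\mu/q)/2$,
$$q(1-\mu^2)-\varepsilon\le W_\theta(z-\mu,z+\mu)=z\Big(1+\frac{\mu^2}{q^2}\Big)-\frac{2\mu^2}q .$$
Since $q\le1$, this gives $z(1+\mu^2/q^2)\ge q(1+\mu^2/q^2)-\varepsilon$. Hence $z\ge q-\varepsilon$. ∎

A balanced function of the first block has bias at most $p$, and at most $p/2$ against two-sample attacks. In both cases, therefore, no choice of block distributions and no way of combining blocks does better than outputting one fair bit.

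### 4.2 Multi-Party Poisoning of Learners

In the setting of [13], each training message belongs to one of $r$ parties. The attacker corrupts $t$ parties and controls each of their messages with probability $p$. Let $h\in[0,1]$ be the loss of the trained hypothesis, as a function of the messages.

**Corollary 2.** *For every $k\ge2$, some set of $t$ parties has an efficient $k$-sampling attack that increases the expected loss by at least $(1-\frac1k)\frac{pt}{r}\mathrm{Var}[h]-\varepsilon$.*

*Proof.* A uniformly random coalition defines a $(pt/r)$-covering schedule. Apply Theorem 4 with $\theta=1$ to $f=2h-1$. Then fix a coalition that does at least as well as the average. ∎

The variance bound stated in [13] is $\frac{pt}{2r}\mathrm{Var}[h]-\varepsilon$. Corollary 2 matches it with two candidates per message and improves it for every $k\ge3$.

## 5 Efficient Attacks in Both Directions

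### 5.1 Stateless Attacks: Proving Theorem 3

**Construction 1 (Paired sources).** Let $g\colon\mathrm{Supp}(\overline X)\to[0,1]$ have mean $\gamma$, and let $\theta\in[0,1]$. Along a valid sequence, write $G_i=\mathbb E[g\mid x_{\le i}]$. For $m\in[0,1]$ define
$$\sigma(m)=(1-p)m+p\gamma,\qquad c(m)=\mathrm{clip}(2\theta-\sigma(m)),$$
and set
$$A_i=\theta^2+p\sum_{j=1}^{i}c(G_{j-1})\,(G_j-G_{j-1}).$$
Let $A_i'$ be obtained by the same construction from $1-g$ and $1-\theta$.

Both $A_i$ and $A_i'$ are functions of $x_{\le i}$, and both are martingales under $\overline X$.

**Lemma 2.** *Along every valid sequence:*

1. *$A_i\ge0$ and $-pA_{i-1}\le A_i-A_{i-1}\le p$, and likewise for $A'$.*
2. *$A_n-A_n'=2\theta-1+p(g-\gamma)$.*

*Proof.* The function $c$ is nonincreasing. So for all $y,z\in[0,1]$, in either order,
$$c(y)(z-y)\ge\int_y^zc\ge c(z)(z-y).$$
Apply the first inequality to each increment, and the second to the resulting integral from $G_0=\gamma$ to $G_i$. This gives
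$$A_i\ge\theta^2+p\,c(G_i)(G_i-\gamma)=c(G_i)G_i+\theta^2-c(G_i)\sigma(G_i).$$
Since $\sigma\ge0$, we have $c\sigma\le\max(0,2\theta-\sigma)\,\sigma\le\theta^2$. Therefore $A_i\ge c(G_i)G_i\ge0$ for all $i\ge0$. It follows that
$$A_i-A_{i-1}\ge-p\,c(G_{i-1})G_{i-1}\ge-pA_{i-1}.$$
The upper bound $A_i-A_{i-1}\le p$ is immediate. The same argument applies to $A'$.

For Part 2, the functions defining $A'$ satisfy $\sigma'(1-m)=1-\sigma(m)$, and hence $c'(1-m)=1-c(m)$. So
$$A_n'=(1-\theta)^2-p\sum_{j=1}^n(1-c(G_{j-1}))(G_j-G_{j-1}).$$
Subtracting this from $A_n$ leaves a telescoping sum. ∎

For $0<\theta<1$, Part 1 says that $A_n/\theta^2$ and $A_n'/(1-\theta)^2$ are densities of $p$-tampered processes. If $g$ is the indicator of $f>\mu$, Part 2 says that these processes have $W_\theta(u,d)=p\,\mathrm{MAD}[f]$ exactly. We now turn them into one efficient, robust attack that serves every $\theta$.

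**Construction 2 (The algorithm $\mathsf{Tam}^f$).** Let $\eta=1/\lceil21n/\varepsilon\rceil$ and $\Theta=\{0,\eta,2\eta,\dots,1\}$. Put
$$g=\mathrm{clip}\Big(\frac12+\frac{f-\mu}{2\eta}\Big).$$
For each $\theta\in\Theta$, let $A^\theta$ be the martingale of Construction 1. Define the scores
$$V_\theta[x_{\le i}]=\frac{\mathbb E[(A^\theta_n+\eta)f\mid x_{\le i}]}{A^\theta_i+\eta},\qquad V[x_{\le i}]=\max_{\theta\in\Theta}V_\theta[x_{\le i}].$$
On input $x_{<i}$, the algorithm does the following.

1. Draw $2/\eta^2$ independent candidates $y_j\leftarrow(X_i\mid x_{<i})$.
2. Estimate each $V[x_{<i},y_j]$, so that the largest error has expectation at most $\eta$.
3. Output a candidate with the largest estimate.

Each $V_\theta$ is a weighted average of values of $f$. Hence $|V|\le1$, and $V=f$ on complete sequences.

**Claim 1 (The score almost never drops on average).** *If the block after $x_{<i}$ is tamperable with probability $\rho\ge p$, then the expected score after that block is at least $V[x_{<i}]-4\eta$.*

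*Proof.* Let $\theta$ attain the maximum at $x_{<i}$. For an honest next block $y$, put
$$\tau(y)=1+\frac{A_i^\theta-A_{i-1}^\theta}{p(A^\theta_{i-1}+\eta)} .$$
Then $\mathbb E\tau=1$, and Lemma 2 gives $0\le\tau\le1+1/\eta$. Abbreviate $V(y)=V[x_{<i},y]$. By the tower property,
$$V[x_{<i}]=\mathbb E_y\big[(1-p+p\tau(y))\,V_\theta[x_{<i},y]\big]\le(1-p)\,\mathbb E V+p\,\mathbb E[\tau V].\tag{2}$$

Let $B=\mathbb E\max_jV(y_j)$. Clearly $B\ge\mathbb EV$. For a second lower bound, imagine accepting each candidate with probability $\tau(y_j)/(1+1/\eta)$. All candidates are rejected with probability at most $(1-\eta/2)^{2/\eta^2}\le e^{-1/\eta}\le\eta$. Otherwise the first accepted candidate has density $\tau$ relative to the honest block. Thus $B\ge\mathbb E[\tau V]-2\eta$.

The output of $\mathsf{Tam}^f$ has expected score at least $B-2\eta$. Since $B\ge\mathbb EV$ and $\rho\ge p$, the expected score after the block is at least
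$$(1-\rho)\,\mathbb EV+\rho B-2\eta\ \ge\ (1-p)\,\mathbb EV+pB-2\eta .$$
By (2), this is at least $V[x_{<i}]-4\eta$. ∎

**Claim 2 (Initial scores).** *Let $V'$ be the score for $-f$. Put $u_0=V[\varnothing]-\mu$ and $d_0=V'[\varnothing]+\mu$. Then $W_\theta(u_0,d_0)\ge p\,\mathrm{MAD}[f]-9\eta$ for all $\theta\in\Theta$.*

*Proof.* We have $(\theta^2+\eta)(V_\theta[\varnothing]-\mu)=\mathrm{Cov}(A^\theta_n,f)$ and $|V_\theta[\varnothing]-\mu|\le2$. Hence
$$\theta^2u_0\ge\mathrm{Cov}(A^\theta_n,f)-2\eta .$$
Replacing $f$ by $-f$ replaces $g$ by $1-g$, and $1-\theta\in\Theta$. So the partner $A'$ of $A^\theta$ satisfies
$$(1-\theta)^2d_0\ge-\mathrm{Cov}(A_n',f)-2\eta .$$
Adding these and using Part 2 of Lemma 2 gives $W_\theta(u_0,d_0)\ge2p\,\mathrm{Cov}(g,f)-8\eta$.

Finally, $(f-\mu)(2g-1)$ is nonnegative, and it equals $|f-\mu|$ whenever $|f-\mu|\ge\eta$. Therefore $2\,\mathrm{Cov}(g,f)\ge\mathrm{MAD}[f]-\eta$. ∎

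**Claim 3 (Efficiency).** *Step 2 of Construction 2 can be carried out in time $\mathrm{poly}(N/\eta)$.*

*Proof.* Let $\delta=\eta^2/(14n)$. We use three nested levels of empirical averages.

First, estimate $\mu$ within $\delta\eta$. This lets us evaluate $g$ within $\delta/2$.

Second, for a given sequence, estimate each $G_j$ within $\delta$ from random continuations. This includes $G_0=\gamma$. Each value $c(G_{j-1})$ is then known within $\delta$, and each $A_i^\theta$ within $3n\delta$. Negative estimates of $A_i^\theta$ are replaced by zero.

Third, estimate the numerator of $V_\theta$ within $4n\delta$ by averaging over random continuations, using the second level on each one. The averaged quantities are bounded by $n+2$.

The estimated denominator is at least $\eta$, and $|V_\theta|\le1$. So the ratio has error at most $7n\delta/\eta=\eta/2$. By Hoeffding's inequality and a union bound, polynomially many samples make all these estimates accurate except with probability $\eta/4$. Truncate the final estimates to $[-1,1]$. The expected largest error is then at most $\eta/2+2\cdot\eta/4=\eta$. ∎

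*Proof of Theorem 3.* Summing Claim 1 over the $n$ blocks gives $u\ge u_0-4n\eta$ and $d\ge d_0-4n\eta$. By Claim 2,
$$W_\theta(u,d)\ge p\,\mathrm{MAD}[f]-(9+8n)\eta\qquad\text{for all }\theta\in\Theta .$$
Every $\theta\in[0,1]$ is within $\eta/2$ of $\Theta$, so extending to all $\theta$ costs another $4\eta$. The total loss is $(13+8n)\eta\le\varepsilon$. Claim 3 gives the running time. ∎

*Remark 1 (Keeping earlier guarantees).* Let $\mathsf T$ be any efficient stateless tampering algorithm, such as those of [11, 13]. Let $V_*[x_{\le i}]$ be the expected value of $f$ when $\mathsf T$ attacks from that prefix at rate $p$. It can be estimated by simulation. Include $V_*$ in the maximum defining $V$, and add one output of $\mathsf T$ to the candidates.

If $V_*$ attains the maximum at $x_{<i}$, then $V[x_{<i}]\le(1-p)\mathbb EV+pB$ holds directly, so Claim 1 remains true. The modified attack therefore satisfies Theorem 3 and also comes within $\varepsilon$ of the bias of $\mathsf T$ at rate $p$.

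### 5.2 Attacks with $k$ Samples: Proving Theorem 4

**Definition 5 (The potential).** For $a,b\ge0$ and $m\in[-1,1]$, let
$$\Psi(a,b,m)=\min_{-1\le L\le m\le U\le1}\big\{aU-bL-H(U-m,\,m-L)\big\}.$$
Equivalently,
$$\Psi(a,b,m)=(a-b)m+\min_{\substack{0\le s\le1-m\\0\le t\le1+m}}\{as+bt-H(s,t)\}.\tag{3}$$

**Lemma 3.** *The potential has the following properties.*

1. *$\Psi(a,b,m)\le(a-b)m$, with equality if $(a,b)=(2\theta^2,2(1-\theta)^2)$ for some $\theta\in[0,1]$.*
2. *$\Psi$ is convex in $m$.*
3. *$\Psi$ is 1-Lipschitz in each of $a$ and $b$, and $(a+b+2)$-Lipschitz in $m$.*

*Proof.* For Part 1, take $s=t=0$ in (3). Equality in the stated case follows from $W_\theta\ge H$.

For Part 2, the expression in Definition 5 is jointly convex in $(U,L,m)$ on a convex domain. Minimizing over $(U,L)$ preserves convexity.

The first assertion of Part 3 holds because $|U|,|L|\le1$. For the second, suppose $m$ moves by $\delta$. A minimizer in (3) becomes feasible again after one coordinate is decreased by at most $\delta$. This raises $as+bt-H(s,t)$ by at most $2\delta$. The term $(a-b)m$ changes by at most $(a+b)\delta$. ∎

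For $\mathbf m\in[-1,1]^k$ and probability vectors $\alpha,\beta$ on $[k]$, define
$$\Gamma_{a,b}(\alpha,\beta;\mathbf m)=\frac1k\sum_{j=1}^k\Psi(ka\alpha_j,\,kb\beta_j,\,m_j).$$
The key step is that the weights $a,b$ can always be divided among the candidates so that the potential gains their variance.

**Lemma 4 (Splitting).** *Let $\bar m=\frac1k\sum_jm_j$ and $v=\frac1k\sum_j(m_j-\bar m)^2$. Then*
$$\max_{\alpha,\beta}\Gamma_{a,b}(\alpha,\beta;\mathbf m)\ge\Psi(a,b,\bar m)+v .$$

*Proof.* By definition, $\Gamma_{a,b}(\alpha,\beta;\mathbf m)$ is the minimum of
$$F=a\sum_j\alpha_jU_j-b\sum_j\beta_jL_j-\frac1k\sum_jH(U_j-m_j,\,m_j-L_j)$$
over all $-1\le L_j\le m_j\le U_j\le1$. The function $F$ is affine in $(\alpha,\beta)$ and convex in $(U_j,L_j)_{j}$. By Lemma 1, it suffices to fix the $U_j$ and $L_j$ and bound $\max_{\alpha,\beta}F$ from below.

Put $U=\max_jU_j$ and $L=\min_jL_j$. Since $H$ is nondecreasing,
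$$\max_{\alpha,\beta}F\ge aU-bL-\frac1k\sum_jH(U-m_j,\,m_j-L).$$
If $U>L$, then
$$\frac1k\sum_jH(U-m_j,m_j-L)=\frac{2\big[(U-\bar m)(\bar m-L)-v\big]}{U-L}\le H(U-\bar m,\bar m-L)-v,$$
because $U-L\le2$. If $U=L$, the two outer expressions are both zero. In either case,
$$\max_{\alpha,\beta}F\ge aU-bL-H(U-\bar m,\bar m-L)+v\ge\Psi(a,b,\bar m)+v.\qquad∎$$

**Construction 3 ($\mathsf{Up}_\theta$ and $\mathsf{Down}_\theta$).** Let $\eta=\varepsilon/(24n)$. Each attack keeps a pair $(a,b)$, initially $(2\theta^2,2(1-\theta)^2)$. At a tamperable position with prefix $x_{<i}$ and candidates $y_1,\dots,y_k$, it does the following.

1. Estimate $m_j=\hat f[x_{<i},y_j]$ by the average $\tilde m_j$ of $f$ over $\lceil k/\eta^2\rceil$ honest continuations.
2. Find $\alpha,\beta$ that maximize $\Gamma_{a,b}(\alpha,\beta;\tilde{\mathbf m})$ to within $\eta w$, where $w=a+b+2$.
3. Draw $J\leftarrow\alpha$ in $\mathsf{Up}_\theta$, or $J\leftarrow\beta$ in $\mathsf{Down}_\theta$.
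4. Output $y_J$ and replace $(a,b)$ by $(ka\alpha_J,\,kb\beta_J)$.

We analyze both attacks through one *reference run*. It is the same procedure under the same schedule, except that $J$ is uniform. Its flags and blocks are distributed as in the honest run. Let $(a_i,b_i)$ be the pair after block $i$. In the reference run both coordinates are nonnegative martingales, so $\mathbb E[a_i+b_i+2]\le4$.

**Claim 4 (Change of measure).** *In the reference run, $\mathbb E[(a_n-b_n)f]=(a_0-b_0)\mu+W_\theta(u,d)$.*

*Proof.* Consider a full transcript of flags, blocks, candidates, estimates and indices. Its probability under $\mathsf{Up}_\theta$ is its reference probability times $\prod k\alpha_J$, where the product is over the tamperable positions. Also $a_n=a_0\prod k\alpha_J$. Hence $\mathbb E[a_nf]=a_0(\mu+u)$. In the same way, $\mathbb E[b_nf]=b_0(\mu-d)$. ∎

**Claim 5 (Growth of the potential).** *Let $\Psi_i=\Psi(a_i,b_i,\hat f[X_{\le i}])$. In the reference run,*
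$$\mathbb E\Psi_i\ge\mathbb E\Psi_{i-1}+(1-1/k)\,\mathbb E\big[s_i\mathcal Q[X_{<i}]\big]-12\eta .$$

*Proof.* Condition on the transcript before block $i$ and on $s_i$. If $s_i=0$, the weights do not change. By convexity in $m$, the conditional mean of $\Psi_i$ is then at least $\Psi_{i-1}$.

Suppose $s_i=1$, and let $e=\max_j|\tilde m_j-m_j|$. Then
$$(\mathbb Ee)^2\le\sum_j\mathbb E(\tilde m_j-m_j)^2\le\eta^2 .$$
By Lemma 3, for any $\alpha,\beta$, replacing $\mathbf m$ by $\tilde{\mathbf m}$ changes $\Gamma_{a,b}$ by at most
$$\frac1k\sum_j(ka\alpha_j+kb\beta_j+2)\,e=we .$$
So, by Lemma 4, the vectors chosen in Step 2 satisfy
$$\mathbb E_J\Psi_i=\Gamma_{a,b}(\alpha,\beta;\mathbf m)\ge\Psi(a,b,\bar m)+v-w(\eta+2e).$$

The $m_j$ are independent, with mean $\hat f[x_{<i}]$ and variance $\mathcal Q[x_{<i}]$. Thus $\mathbb Ev=(1-1/k)\mathcal Q[x_{<i}]$, and convexity gives $\mathbb E\Psi(a,b,\bar m)\ge\Psi_{i-1}$. The error term has conditional mean at most $3\eta w$. Removing the conditioning and using $\mathbb Ew\le4$ proves the claim. ∎

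*Proof of Theorem 4.* By Lemma 3, $\Psi_0=(a_0-b_0)\mu$ and $\Psi_n\le(a_n-b_n)f$. Claims 4 and 5 therefore give
$$W_\theta(u,d)\ge\mathbb E\Psi_n-\Psi_0\ge(1-1/k)R-12n\eta .$$
This is Part 1.

For Part 2, choose $\theta^+$ on the stated grid to maximize the bias of $\mathsf{Up}_{\theta^+}$, and $\theta^-$ to maximize that of $\mathsf{Down}_{\theta^-}$. The resulting pair $(u,d)$ satisfies the inequality of Part 1 at every grid point. Every $\theta\in[0,1]$ is within $\varepsilon/16$ of the grid, so extending to all $\theta$ costs at most $\varepsilon/2$.

For Part 3, only Step 2 needs comment. Let $T$ be the least power of two with $T\ge2k/\eta$, and restrict the entries of $\alpha,\beta$ to multiples of $1/T$. By Lemma 3, this lowers the maximum by at most $k(a+b)/T$. Each value of $\Psi$ can be computed within $4/T$ by restricting $s,t$ in (3) to multiples of $1/T$.

The objective is a sum over $j$. Dynamic programming over $j$ and the partial sums of $\alpha$ and $\beta$ therefore maximizes it in $\mathrm{poly}(k,T)$ operations. The total error is at most $(k(a+b)+8)/T\le\eta w$. Each update adds $O(\log(kT))$ bits to $a$ and $b$, so all numbers have polynomial length. ∎

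## 6 Open Questions

**Balanced functions with $k\ge3$ samples.** The constant $1-1/k$ is optimal over all functions, but for $k\ge3$ our extremal examples are unbalanced. For balanced Boolean functions, the best bias that efficient $k$-sampling attacks can guarantee in some direction lies between $(1-1/k)p$ and $(1-2^{1-k})p$. The upper bound comes from a single fair bit. The two bounds agree for $k=2$ and as $k\to\infty$, and we leave the remaining cases open.

**One call per block.** Our attacks estimate conditional means accurately. Can the same trade-off be reached with a constant number of calls to $f$ per tampered block?

## References

1. Austrin, P., Chung, K.-M., Mahmoody, M., Pass, R., Seth, K.: On the impossibility of cryptography with tamperable randomness. In: CRYPTO 2014
2. Beigi, S., Bogdanov, A., Etesami, O., Guo, S.: Complete classification of generalized Santha-Vazirani sources. arXiv:1709.03053 (2017)
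3. Beigi, S., Etesami, O., Gohari, A.: Deterministic randomness extraction from generalized and distributed Santha-Vazirani sources. SIAM J. Comput. **46**(1), 1–36 (2017)
4. Ben-Or, M., Linial, N.: Collective coin flipping. Advances in Computing Research **5** (1989)
5. Bentov, I., Gabizon, A., Zuckerman, D.: Bitcoin beacon. arXiv:1605.04559 (2016)
6. Bhatia, R., Davis, C.: A better bound on the variance. Amer. Math. Monthly **107**(4), 353–357 (2000)
7. Chattopadhyay, E., Gurumukhani, M., Ringach, N., Servedio, R.: Condensing and extracting against online adversaries. arXiv:2411.04115 (2024)
8. Dodis, Y., Ong, S.J., Prabhakaran, M., Sahai, A.: On the (im)possibility of cryptography with imperfect randomness. In: FOCS 2004
9. Haitner, I., Omri, E.: Coin flipping with constant bias implies one-way functions. SIAM J. Comput. **43**(2), 389–409 (2014)
10. Howard, R.A.: Dynamic Programming and Markov Processes. MIT Press (1960)
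11. Mahloujifar, S., Diochnos, D.I., Mahmoody, M.: Learning under $p$-tampering attacks. In: ALT 2018, PMLR 83, pp. 572–596. arXiv:1711.03707
12. Mahloujifar, S., Mahmoody, M.: Blockwise $p$-tampering attacks on cryptographic primitives, extractors, and learners. In: TCC 2017, Part II, LNCS 10678, pp. 245–279
13. Mahloujifar, S., Mahmoody, M., Mohammed, A.: Universal multi-party poisoning attacks. In: ICML 2019. arXiv:1809.03474
14. Reingold, O., Vadhan, S., Wigderson, A.: A note on extracting randomness from Santha-Vazirani sources. Manuscript (2004)
15. Santha, M., Vazirani, U.V.: Generating quasi-random sequences from semi-random sources. J. Comput. Syst. Sci. **33**(1), 75–87 (1986)
16. Sion, M.: On general minimax theorems. Pacific J. Math. **8**(1), 171–176 (1958)
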